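\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{eg}{Example}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\hsd}{\widehat{\operatorname{sd}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal C}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}

\title{The Value of Contaminated Donors in Sparse Synthetic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donors exposed to spillovers of unrestricted size can contribute to a synthetic control only through their pre-treatment outcomes. We determine how much these outcomes are worth in a sparse version of the stacked model of Cao and Dowd. Shocks are sub-Gaussian, independent and identically distributed over time, and have variance bounded below. Each unit uses, and is used in, a bounded number of population synthetic control links. The number and variance of the factors are unrestricted. Suppose there are $k$ exposed units, $N\le k^2$ units and $T\ge\sqrt k$ pre-treatment periods, and that the conditioning of the system and the oracle variance are polylogarithmic in $k$. Then the minimax excess mean squared error over the oracle spillover-adjusted estimator is $\sqrt k/T$, up to logarithmic factors. Every method that discards the contaminated donors has worst-case excess error of order at least $k/T$, and unbounded error if $T<\lfloor k/2\rfloor$. On well-conditioned networks of polynomial growth our estimator attains $(\log N)/T$, while the lower bounds for discarding still hold.
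\end{abstract}

\section{Introduction}

A synthetic control predicts the untreated outcome of a treated unit by a weighted combination of donors (Abadie and Gardeazabal, 2003; Abadie et al., 2010). The best donors are often neighbors or trading partners, and these are the units that a policy is most likely to reach. Applied work commonly deletes such contaminated donors and keeps only the pure ones. Cao and Dowd (2019) and Di Stefano and Mellace (2024) argue that this wastes information. Cao and Dowd fit a synthetic control to every unit, stack the equations as $Y_t(0)=a+BY_t(0)+u_t$, and solve the system for the effects.

It is not obvious that the argument is right. Cao and Dowd observe that when spillover sizes are unrestricted, their estimator and its competitors all reduce to a comparison of the treated unit with pure donors. They find no general ranking of the variances and turn to simulation. Moreover, with a fixed number of units and a long sample, a regression on the pure donors already finds the best linear comparison. Any advantage of the contaminated donors must therefore lie in how quickly a good comparison can be learned.

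This paper measures that advantage. The benchmark is the Cao--Dowd estimator with known $a$ and $B$. We assume that $B$ has boundedly many nonzero entries in each row and column, that shocks are i.i.d.\ and sub-Gaussian, and that their variance is bounded below. With $k$ exposed units among $N$, and $T$ pre-treatment periods, the worst-case excess mean squared error is as follows.

\begin{center}
\begin{tabular}{lll}
\hline\hline
Network of $B$ & Keep contaminated donors & Discard them\\
\hline
Bounded degree & $\sqrt k/T$ up to logarithms & at least $ck/T$\\
Also polynomial growth & at most $C(\log N)/T$ & at least $ck/T$\\
\hline
\end{tabular}
\end{center}

The first row assumes $T\ge\sqrt k$, $N\le k^2$, and polylogarithmic bounds on the conditioning of the system and the benchmark variance. Its rate $\sqrt k/T$ is both an upper and a lower bound. The second row assumes bounded conditioning and $T\ge C\log N$. In both rows, the error from discarding is unbounded when $T<\lfloor k/2\rfloor$. Thus the contaminated donors reduce the required history from about $k$ periods to about $\sqrt k$. On networks such as spatial lattices they reduce it to about $\log N$.

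The estimator exploits the fact that a comparison involving many pure donors may be a sum of comparisons involving a few units each. The contaminated donors appear in the summands and cancel in the total. Each summand is easy to learn, whatever the variance of the factors. We first assemble the summands as Cao and Dowd do. We then correct their accumulated errors by a convex program.

These are worst-case results. The lower bounds use many factors of large variance. Section~\ref{s:disc} shows that the pure donors suffice when there are few factors and the required extrapolation is moderate.

The results bear on three literatures. The first is synthetic control under interference. The formal results of Cao and Dowd keep $N$ fixed. Their discussion of large panels keeps $k$ fixed and assumes $\sqrt N\|\widehat B-B\|\to0$ in probability. He et al.\ (2024) allow large panels and an unknown exposed set, with a fixed number of factors. Shi et al.\ (2021) use units outside the donor pool as proxies that identify the weights. To our knowledge, this literature has neither a minimax rate for a growing exposed set nor a lower bound that separates all pure-donor methods from those that keep the contaminated donors.

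The second is learning with privileged information, in which some variables are available only during training (Vapnik and Vashist, 2009). The closest result is that of Karlsson et al.\ (2022). They show that in a Gaussian linear dynamical system, composing regressions through the intermediate variables is no less efficient than direct least squares. Here the network must be learned, it may have far more nodes than there are observations, and the comparison covers nonlinear methods. The square-root rate comes from links that are too weak to locate individually. Its lower bound is related to the estimation of a sum of sparse Gaussian means (Collier and Dalalyan, 2019).

The third is penalized regression, from which we borrow several devices. Correcting a pilot estimator is familiar from Ben-Michael et al.\ (2021), Bastani (2021) and Li et al.\ (2022). Our penalty is a variance-standardized form of the overlapping group norm of Jacob et al.\ (2009), combined with the square-root loss of Belloni et al.\ (2011). Kelner et al.\ (2023) use sparse approximate dependencies among regressors to overcome ill-conditioning. Our dependencies run through variables that the final predictor may not use.

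Section~\ref{s:model} gives the model and Section~\ref{s:est} the estimator. Section~\ref{s:lower} states the lower bounds, Section~\ref{s:inf} treats inference, and Section~\ref{s:disc} discusses scope. The Supplement contains extensions and all proofs.

\section{Model Specification}\label{s:model}

\subsection{Outcomes and spillovers}

There are $N\ge2$ units, and unit 1 is treated after period $T$. A known set $\mathcal E$ of $k$ units contains unit 1 and all donors that may receive spillovers. The remaining set $\mathcal P$ consists of pure donors. We observe $Y_t=Y_t(0)$ for $t\le T$ and $Y_{T+1}=Y_{T+1}(0)+\alpha$. The vector $\alpha$ is unrestricted on $\mathcal E$ and zero on $\mathcal P$, and the target is $\alpha_1$. Let $A$ consist of the columns of the identity matrix indexed by $\mathcal E$, and let $\iota$ be the vector of ones.

\begin{assum}\label{a:1}
$Y_t(0)=a_0+\eta_t\iota+X_t$, where $a_0\in\mathbb R^N$ and $\eta_t\in\mathbb R$ are arbitrary constants. The $X_t$ are i.i.d.\ with mean zero and covariance $\Sigma$. For every $r$, the sub-Gaussian norm of $r'X_t$ is at most $K(r'\Sigma r)^{1/2}$.
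\end{assum}

Every Gaussian law satisfies this with an absolute constant $K$. No upper bound is placed on $\Sigma$.

We consider estimators whose error does not depend on $\alpha$. These are exactly the estimators of the form
\begin{equation}\label{e:form}
\widehat\alpha_1=y_{1,T+1}-\varphi(Y_1,\dots,Y_T;\,Y_{\mathcal P,T+1}),
\end{equation}
where $\varphi$ is any measurable function. Throughout, ``estimator'' means one of this form. It is a \emph{pure-donor estimator} if $\varphi$ does not use the pre-treatment outcomes of $\mathcal E\setminus\{1\}$. We measure accuracy by
\[
\cR=E\big[(\widehat\alpha_1-\alpha_1)^2\mid Y_1,\dots,Y_T\big].
\]

A \emph{contrast} is a vector $r$ with $\iota'r=0$. Write $\sd(r)=(r'\Sigma r)^{1/2}$, and let $\hsd(r)$ be the sample standard deviation of $r'Y_1,\dots,r'Y_T$, with divisor $T$. Let $\cH$ be the set of contrasts $h$ with $A'h=e_1$, where $e_i$ is the $i$th unit vector. Each $h\in\cH$ defines the estimator $h'(Y_{T+1}-\bar Y)$, where $\bar Y$ is the pre-treatment mean.

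\subsection{The stacked system}

Let $\mathcal W^{(i)}$ be the set of nonnegative weight vectors that sum to one and give unit $i$ zero weight. For a matrix $B$ with rows $b_i\in\mathcal W^{(i)}$, put
\[
r_i=e_i-b_i,\qquad u_t=(I-B)X_t,\qquad M=(I-B)'(I-B).
\]

\begin{assum}\label{a:2}
For some such $B$, some integer $d\ge1$ and some $\sigma,\nu>0$:

\emph{(a)} each row and each column of $B$ has at most $d$ nonzero entries, and $\sd(r_i)\le\sigma$ for all $i$;

\emph{(b)} $\sd(r_i)^2\le\min_{b\in\mathcal W^{(i)}}\sd(e_i-b)^2+\sigma^2/T$ for all $i$;

\emph{(c)} $\sd(r)^2\ge\nu\sigma^2\|r\|_2^2$ for every contrast $r$;

\emph{(d)} $A'MA$ is nonsingular.
\end{assum}

Part (a) says that each unit is tracked by a few others and helps to track only a few. Their identities are unknown, and nonzero weights may be arbitrarily small. Part (b) says that $B$ contains the population synthetic control weights, up to a small tolerance. Part (c) holds if every unit has its own independent noise of variance at least $\nu\sigma^2$. Part (d) is the invertibility condition of Cao and Dowd. We write $\lambda$ for the smallest eigenvalue of $A'MA$ and $\Gamma$ for the largest absolute column sum of $(A'MA)^{-1}$.

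With known intercepts and weights, the Cao--Dowd estimator has error $g'u_{T+1}=h_0'X_{T+1}$ and variance $V$, where
\begin{equation}\label{e:oracle}
g=(I-B)A(A'MA)^{-1}e_1,\qquad h_0=(I-B)'g\in\cH,\qquad V=\sd(h_0)^2 .
\end{equation}
We call $\cR-V$ the excess error.

\section{A Chained Estimator}\label{s:est}

\subsection{Chains of small comparisons}

Fix an integer $D\ge2$. A \emph{link} is a contrast with at most $D$ nonzero entries. The \emph{chain cost} of a contrast $r$ is
\[
\cC(r)=\inf\Big\{\sum_j\sd(l_j):\ r=\sum_jl_j,\ \text{each $l_j$ a link}\Big\}.
\]
Define $\hC$ in the same way with $\hsd$. Both are seminorms. We have $\cC\ge\sd$, with equality on links. The links may involve contaminated donors even when $r$ does not.

\begin{eg}
Let the exposed units be $y_j=f_j+\text{noise}$ for $j\le k$. Let the pure donors be $x_j=p_jf_j+(1-p_j)f_{j+1}+\text{noise}$, with unknown $p_j\in[2/3,1)$ for $j<k$ and $p_k=1$. The noises are independent with variance one. Cancelling all the factors from $y_1$ requires all $k$ pure donors. The contrast that does so is
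\[
\sum_jc_j\{p_jy_j+(1-p_j)y_{j+1}-x_j\},\qquad c_1=1/p_1,\quad c_{j+1}=-c_j(1-p_j)/p_{j+1}.
\]
Since $\sum_j|c_j|\le3$, its chain cost for $D=3$ is at most $3\sqrt2$, whatever $k$ and the factor variances may be.
\end{eg}

Given a pilot contrast $\tilde h$ and a penalty $\mu$, define
\begin{equation}\label{e:est}
\widehat h\in\arg\min_{h\in\cH}\ \hsd(h)+\mu\,\hC(h-\tilde h),\qquad
\widehat\alpha_1=\widehat h'(Y_{T+1}-\bar Y).
\end{equation}

\begin{thm}\label{t:oracle}
Suppose Assumption~\ref{a:1} holds. There is a constant $C_0$, depending only on $K$, with the following property. Let $C_0\sqrt{D\log N/T}\le\mu\le1$ and fix $h\in\cH$. With probability at least $1-N^{-4}$, simultaneously for all pilot contrasts $\tilde h$, the estimator \eqref{e:est} satisfies
\[
\cR\le\big\{\sd(h)+5\mu\,\cC(h-\tilde h)\big\}^2+\mu^2\sd(h)^2 .
\]
\end{thm}

The pilot may be computed from the same data. The choice $\tilde h=0$ is already useful. If $D\ge d+1$, then $h_0=\sum_ig_ir_i$ has chain cost at most $\sigma\|g\|_1$. So the benchmark is approached once $T$ is large relative to $D\|g\|_1^2\log N$. This needs neither the column bound nor parts (b) and (c) of Assumption~\ref{a:2}. However, $\|g\|_1^2$ can be of order $k$. A good pilot removes the square.

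\subsection{The pilot and the rate}

Take $D=2d$ and proceed in three steps.
\begin{enumerate}
\item For each $i$, let $\widehat b_i$ minimize $\hsd(e_i-b)$ over $b\in\mathcal W^{(i)}$ with at most $d$ nonzero entries. Put $\widehat\sigma=\max_i\hsd(e_i-\widehat b_i)$. Let $\mathcal S$ contain the positions of the $d$ largest entries in each column of $\widehat B$.
\item Among matrices $W$ with rows $w_i\in\mathcal W^{(i)}$, let $\tilde B$ minimize
\[
\max_i\hC(w_i-\widehat b_i)+\widehat\sigma\,\mathrm{tail}(W),\qquad
\mathrm{tail}(W)=\max_j\sum_{i:(i,j)\notin\mathcal S}W_{ij}.
\]
\item Obtain $\tilde g$ and $\tilde h$ by putting $\tilde B$ in \eqref{e:oracle}, with $\tilde h=0$ if the inverse does not exist. Then solve \eqref{e:est} with $\mu=C_0\sqrt{2d\log N/T}$.
\end{enumerate}
Step 2 prevents many small spurious weights from collecting on one donor. For fixed $d$, the procedure solves polynomially many convex programs of polynomial size.

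\begin{thm}\label{t:rate}
Suppose Assumptions~\ref{a:1} and~\ref{a:2} hold. There is a constant $C$, depending only on $(K,d,\nu)$, such that with probability at least $1-N^{-4}$,
\[
\cR\le\Big(\sqrt V+C\sigma\,\frac{\kappa\log N}{T}\Big)^2+C\,\frac{V\log N}{T}
\]
in each of the following cases:

\emph{(a)} $\kappa=\sqrt k/\lambda^2$ and $T\ge C\lambda^{-2}\log N$;

\emph{(b)} $\kappa=\Gamma^2$ and $T\ge C\Gamma^2\log N$.
\end{thm}

In case (a), ignoring $\sigma$ and $\lambda$, the pilot lies within chain cost $\sqrt{k\log N/T}$ of $h_0$. This need not be small. The correction multiplies it by a second factor $\sqrt{\log N/T}$.

\subsection{Networks of polynomial growth}

Case (b) does not involve $k$. To see when $\Gamma$ is bounded, join units $i$ and $j$ whenever $B_{ij}+B_{ji}>0$.

\begin{prop}\label{p:growth}
Suppose parts (a) and (d) of Assumption~\ref{a:2} hold, and every ball of radius $m$ in this graph contains at most $c_1(1+m)^q$ units. Then $\Gamma$ is bounded by a constant depending only on $d$, $c_1$, $q$ and a lower bound for $\lambda$.
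\end{prop}

The condition holds, for example, if the units lie on a planar grid and their synthetic controls use units within a bounded distance. The estimator does not need to know the locations. Since $\sqrt V\le\sigma\|g\|_1\le\sigma(d+1)\Gamma$, the excess error is then $O(\sigma^2\log N/T)$ however many units are exposed.

\section{Lower Bounds}\label{s:lower}

\subsection{A factor model as the hard case}\label{s:family}

Take a finite rooted tree in which each node $v$ has $n_v\le2$ children. Fix $\beta\in(0,1/2]$, an integer $J\ge1$ and a scale $s$, and put $\rho=(1-\beta)/\sqrt2$. In each period draw independent standard normal variables $\zeta_v$, $G_{v0},\dots,G_{vJ}$ for each node, and $H_1,\dots,H_J$. Set $z_{v0}=G_{v0}$ and $z_{vj}=G_{vj}+H_j$ for $j\ge1$.

The unknown parameters are a label $j(v)\in\{0,\dots,J\}$ and a weight $\xi_v\in[0,1/8]$ for each node. Define $f_v$, from the leaves upward, by
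\begin{equation}\label{e:tree}
\zeta_v=\tfrac14f_v+\tfrac\rho4\sum_{c\text{ child of }v}f_c+\pi_vz_{v0}+\xi_v(z_{v,j(v)}-z_{v0}),
\qquad \pi_v=1-\frac{1+\rho n_v}{4}\ge\frac38 .
\end{equation}
The factors are the $f_v$ and the $z_{vj}$. Equation \eqref{e:tree} writes $\zeta_v$ as a convex combination of at most five of them.

Each unit's untreated outcome is $s$ times a signal plus independent standard normal noise. Every factor is the signal of two units, called its \emph{copies}. Every $\zeta_v$ is the signal of one unit, called a \emph{mixture}. The copies of the $f_v$ are exposed, and all other units are pure donors. Unit 1 is a copy of $f_{\rm root}$. In $B$, a copy puts all its weight on the other copy, and a mixture splits each of its loadings equally between the two copies of that factor.

\begin{lemma}\label{l:family}
If $s^2\ge100T$, this model satisfies Assumptions~\ref{a:1} and~\ref{a:2} with $d=10$, $\sigma^2=2$ and $\nu=1/2$. Moreover, $\lambda\ge\beta^2/32$ and $V\le1+24/\beta$.
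\end{lemma}

\subsection{Keeping and discarding the contaminated donors}

In the next two theorems, $c$, $C$ and $k_0$ are positive absolute constants. The families consist of models covered by Lemma~\ref{l:family}.

\begin{thm}\label{t:all}
Let $k\ge k_0$, $T\ge1$ and $0<\lambda_0\le1/144$. There is a family with at most $k$ exposed units, $N\le k^2$, $\lambda\ge\lambda_0$ and $V\le5/\sqrt{\lambda_0}$ such that every estimator satisfies, under some member,
\[
\Pr\Big(\cR\ge V+c\,\frac{k^{1/2-24\sqrt{\lambda_0}}}{T}\Big)\ge\frac15 .
\]
\end{thm}

\begin{thm}\label{t:pure}
Let $k\ge2$ and $T\ge1$. There is a family with at most $k$ exposed units, $N\le4k$, $\lambda\ge1/128$, $V\le49$, $\Gamma\le C$ and a network of linear growth, on which every pure-donor estimator has the following properties.

\emph{(a)} Under some member, $\Pr(\cR\ge V+ck/T)\ge1/5$.

\emph{(b)} If $T<\lfloor k/2\rfloor$, then for every finite $L$ the infimum of $\Pr(|\widehat\alpha_1-\alpha_1|\le L)$ over the family is zero.
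\end{thm}

On the family of Theorem~\ref{t:pure}, our estimator has excess error $O(\log k/T)$ once $T\ge C\log k$. Discarding the contaminated donors therefore increases the required number of periods exponentially. For general sparse networks we obtain the minimax rate.

\begin{cor}\label{c:main}
Fix $d\ge10$ and $\nu\le1/2$, and normalize $\sigma^2=2$. Consider all Gaussian panels satisfying Assumptions~\ref{a:1} and~\ref{a:2} with at most $k$ exposed units, $N\le k^2$, $\lambda\ge(\log k)^{-2}$ and $V\le5\log k$. Let $e^*$ be the infimum of those $e$ for which some estimator guarantees $\Pr(\cR\le V+e)\ge0.9$ on all of them. For large $k$ and $T\ge\sqrt k$,
\[
c\,\frac{\sqrt k}{T}\le e^*\le C(\log k)^{10}\,\frac{\sqrt k}{T},
\]
with constants depending only on $(d,\nu)$. The same infimum over pure-donor estimators is at least $ck/T$, and is infinite if $T<\lfloor k/2\rfloor$.
\end{cor}

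\section{Statistical Inference}\label{s:inf}

The gain carries over to confidence intervals. We use the end-of-sample comparison of Andrews (2003) on withheld periods, which here is split conformal inference (Lei et al., 2018). Suppose $m$ further pre-treatment periods are set aside, with $\tau(m+1)\ge1$. Let $\widehat q$ be the $\lceil(1-\tau)(m+1)\rceil$th smallest value of $|\widehat h'(Y_t-\bar Y)|$ among them.

\begin{prop}\label{p:ci}
Under Assumption~\ref{a:1}, the interval $\widehat\alpha_1\pm\widehat q$ covers $\alpha_1$ with probability at least $1-\tau$, and $E[\widehat q^{\,2}\mid Y_1,\dots,Y_T]\le2\cR/\tau$.

In contrast, suppose there are fewer than $\lfloor k/2\rfloor$ pre-treatment periods in all. Take any interval whose endpoints are pure-donor estimators and whose coverage is at least $1-\tau$ on the family of Theorem~\ref{t:pure}. For every finite $L$, the supremum over that family of the probability that its length exceeds $L$ is at least $1-\tau$.
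\end{prop}

\section{Discussion}\label{s:disc}

\subsection{When the pure donors suffice}

The threshold in Theorem~\ref{t:pure} is sharp up to a logarithm. Under Assumption~\ref{a:2}(a), $h_0$ has at most $(d+1)^2k$ nonzero entries, all on unit 1 and the pure donors. Apply Theorem~\ref{t:oracle} to those units alone, with $D=(d+1)^2k$ and $\tilde h=0$. Then $\cC(h_0)=\sqrt V$, and the bound is $V(1+o(1))$ when $k\log N=o(T)$.

The pure donors also suffice when there are few factors and the benchmark does not extrapolate much.

\begin{prop}\label{p:few}
Let $X_t=\Lambda f_t+\varepsilon_t$ with $F$ factors and $\Var(\varepsilon_t)\preceq\sigma^2I$. Let $h\in\cH$ satisfy $\Lambda'h=0$, and take $D=F+2$. Then $\cC(h)\le\sigma\|h\|_1$, even if the links may use only unit 1 and the pure donors.
\end{prop}

By Theorem~\ref{t:oracle}, a pure-donor estimator approaches such a benchmark when $T$ is large relative to $(F+2)\|h\|_1^2\log N$. The contaminated donors allow the total number of factors to be replaced by the number of units in one link. They matter most in panels with many local or sectoral factors.

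\subsection{What remains open}

The logarithmic factors in Corollary~\ref{c:main} are not matched. When $\lambda$ is bounded below by a small constant $\lambda_0$, our bounds only place the exponent of $k$ between $1/2-24\sqrt{\lambda_0}$ and $1/2$. We do not determine the worst-case rate of the original, uncorrected Cao--Dowd estimator. Finally, the constants are not tuned for small panels, and the computational cost is $N^{O(d)}$.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Extensions}

\subsection{Spillover effects and other structures}

Unit 1 plays no special role within $\mathcal E$, so each spillover effect can be estimated in the same way. Theorem~\ref{t:oracle} also holds, with the same proof, for any known structure $\alpha=A\gamma$ and any target $c'\gamma$. One takes $\cH=\{h:\iota'h=0,\ A'h=c\}$.

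\subsection{Many stochastic trends}

Let $X_t=\Lambda f_t+\varepsilon_t$, where $f_t$ is a Gaussian random walk of any dimension and $\varepsilon_t$ is an independent i.i.d.\ Gaussian sequence. The differences $X_{T+1}-X_T,\ X_{T-1}-X_{T-2},\dots$ are i.i.d. Hence Theorem~\ref{t:oracle} applies to the differenced panel, with $\lfloor(T-1)/2\rfloor$ pre-treatment observations. Suppose $(I-B)\Lambda=0$, the rows of $B$ are $d$-sparse, and $\Var(u_{i,t})\le\sigma^2$. For $D\ge d+1$, the contrast $h_0$ then has variance $2V$ and chain cost at most $\sqrt2\sigma\|g\|_1$ in the differenced panel. The number of trends does not enter.

\section{Proofs}

We use the matrix deviation inequality of Liaw et al.\ (2017). Let $Z$ have $T$ independent isotropic rows of sub-Gaussian norm at most $K$, and let $\mathcal T$ be a subset of the unit ball with Gaussian width $w(\mathcal T)$. Then, with probability at least $1-2e^{-x^2}$,
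\[
\sup_{y\in\mathcal T}\big|\,\|Zy\|_2-\sqrt T\|y\|_2\big|\le CK^2\{w(\mathcal T)+x\}.
\]
Let $\bar X$ and $\widehat\Sigma$ be the sample mean and covariance of $X_1,\dots,X_T$. For a contrast $r$ we have $\hsd(r)^2=r'\widehat\Sigma r$.

\begin{lemma}\label{l:conc}
Suppose Assumption~\ref{a:1} holds, and fix a list of at most $N+1$ contrasts. There is $C_1=C_1(K)\ge1$ such that, if $C_1\sqrt{D\log N/T}\le\epsilon\le1$, the following holds with probability at least $1-N^{-4}$. For every contrast $r$ and every $h$ in the list,
\begin{align}
|\hsd(r)-\sd(r)|+|r'\bar X|&\le\epsilon\,\cC(r),\label{e:c1}\\
|r'(\widehat\Sigma-\Sigma)h|&\le\epsilon\,\cC(r)\sd(h),\label{e:c2}\\
|\hsd(h)-\sd(h)|+|h'\bar X|&\le\epsilon\sd(h).\label{e:c3}
\end{align}
\end{lemma}

\begin{proof}
Write $X_t=\Sigma^{1/2}Z_t$, with $Z_t$ isotropic on the range of $\Sigma$. Let $\mathcal T$ be the convex hull of all vectors $\Sigma^{1/2}l$ of length at most one, where $l$ is a link or a multiple of a listed contrast. It is the convex hull of at most $N^D+N+1$ unit balls of dimension at most $D$. Taking a $1/2$-net of each sphere gives a symmetric set $\mathcal N$ of unit vectors with $\mathcal T\subset2\operatorname{conv}\mathcal N$ and $\log|\mathcal N|\le CD\log N$. Hence $w(\mathcal T)\le C\sqrt{D\log N}$.

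Put $\epsilon'=C(K)\sqrt{D\log N/T}$. With probability at least $1-N^{-4}$, for all $y_1,y_2\in\mathcal T$,
\[
\Big|\Big\{\frac1T\sum_t(y_1'Z_t)^2\Big\}^{1/2}-\|y_1\|_2\Big|\le\epsilon',\quad
|y_1'\bar Z|\le\epsilon',\quad
\Big|\frac1T\sum_ty_1'Z_tZ_t'y_2-y_1'y_2\Big|\le\epsilon'.
\]
The first bound is the matrix deviation inequality. The other two follow on $\mathcal N$ from the sub-Gaussian Hoeffding and Bernstein inequalities and a union bound. They extend to $\mathcal T$ by linearity and bilinearity.

Centering changes a root mean square by at most the absolute sample mean, and a cross moment by the product of the sample means. Finally, $\cC(r)<1$ implies $\Sigma^{1/2}r\in\mathcal T$. The claims follow by homogeneity.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:oracle}]
Let $C_0=100C_1$ and $\epsilon=\mu/100$. Work on the event of Lemma~\ref{l:conc} for a list containing $h$. Applying \eqref{e:c1} to links gives $(1-\epsilon)\cC\le\hC\le(1+\epsilon)\cC$. It also gives, for every contrast $r$,
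\begin{equation}\label{e:sq}
\sd(r)^2-\hsd(r)^2\le2\epsilon\,\cC(r)\sd(r).
\end{equation}

Put $r=\widehat h-h$, $x=\epsilon\,\cC(r)$, $a=\sd(h)$ and $b=\sd(\widehat h)$. Let $\widehat a$ and $\widehat b$ be the sample versions, so that $|\widehat a-a|\le a/8$. We claim that
\begin{equation}\label{e:claim}
b-a\le\omega(\widehat b-\widehat a)+8x\quad\text{for some }\omega\in[1/5,4].
\end{equation}
If $x\ge(a+b)/8$, take $\omega=1$. Indeed, $b-a-(\widehat b-\widehat a)\le b+a/8\le8x$.

Now suppose $x<(a+b)/8$. By \eqref{e:c2}, \eqref{e:sq} and $\sd(r)\le a+b$,
\[
b^2-a^2=2r'\Sigma h+\sd(r)^2\le\widehat b^2-\widehat a^2+4x(a+b).
\]
Dividing by $a+b$ gives the inequality in \eqref{e:claim} with $\omega=(\widehat a+\widehat b)/(a+b)$. We have $\widehat a+\widehat b\ge\hsd(r)\ge b-a-x$ and $\widehat a+\widehat b\ge7a/8$. Adding three times the second inequality to the first gives $4(\widehat a+\widehat b)\ge7(a+b)/8$, so $\omega\ge1/5$. Also $\widehat a+\widehat b\le2\widehat a+\hsd(r)\le9a/4+(a+b)+x$, so $\omega\le4$. This proves the claim.

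Let $p=\hC(h-\tilde h)$ and $q=\hC(\widehat h-\tilde h)$. Optimality of $\widehat h$ gives $\widehat b-\widehat a\le\mu(p-q)$. The triangle inequality gives $x\le2\epsilon(p+q)$. Therefore
\[
b+2x-a\le\omega\mu(p-q)+\frac\mu5(p+q)\le4.2\,\mu p\le5\mu\,\cC(h-\tilde h).
\]
The estimation error is $\widehat h'(X_{T+1}-\bar X)$. By \eqref{e:c1} and \eqref{e:c3},
\[
\cR=b^2+(\widehat h'\bar X)^2\le b^2+(x+\epsilon a)^2\le(b+2x)^2+\mu^2a^2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:rate}]
Constants depend only on $(K,d,\nu)$, and $\|\cdot\|_p$ denotes the induced norm of a matrix. Put $Q=A'MA$ and $\Gamma_p=\|Q^{-1}\|_p$. Case (a) is $p=2$ and case (b) is $p=1$, and in both $\kappa=k^{1-1/p}\Gamma_p^2$.

The absolute row sums of $I-B$ are 2, and its absolute column sums are at most $d+1$. Thus $\|Q\|_p\le2(d+1)$ and $\Gamma_p\ge1/(2d+2)$. The condition on $T$ therefore ensures $\mu\le1$. Let $\epsilon=\mu/100$, and work on the event of Lemma~\ref{l:conc} for the list $h_0,r_1,\dots,r_N$.

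\emph{Step 1.} Fix $i$ and put $\Delta_i=\widehat b_i-b_i$, which is a link. Let $b_i^*$ minimize $\sd(e_i-b)$ over $\mathcal W^{(i)}$. By convexity of this set,
\[
\sd(e_i-b)^2\ge\sd(e_i-b_i^*)^2+\sd(b-b_i^*)^2\qquad(b\in\mathcal W^{(i)}).
\]
Taking $b=b_i$ and using Assumption~\ref{a:2}(b) gives $\sd(b_i-b_i^*)^2\le\sigma^2/T$. Taking $b=\widehat b_i$ then gives
\[
\sd(r_i-\Delta_i)^2-\sd(r_i)^2\ge\tfrac12\sd(\Delta_i)^2-2\sigma^2/T .
\]
The sample version of the left side is nonpositive. By \eqref{e:c2} and \eqref{e:sq}, the left side is therefore at most $2\epsilon\sd(\Delta_i)^2+2\epsilon\sigma\sd(\Delta_i)$. Hence $\cC(\Delta_i)=\sd(\Delta_i)\le C\sigma\epsilon$. By Assumption~\ref{a:2}(c), every entry of $\widehat B-B$ is at most $\delta=C\epsilon$ in absolute value. Since $r_i$ and $e_i-\widehat b_i$ are links of Euclidean length at least one, we also have $\sqrt\nu\,\sigma/2\le\widehat\sigma\le2\sigma$.

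\emph{Step 2.} Suppose $B_{ij}>0$ and $(i,j)\notin\mathcal S$. Then $B$ vanishes at one of the $d$ positions of $\mathcal S$ in column $j$. So $\widehat B_{ij}\le\delta$ and $B_{ij}\le2\delta$. It follows that $\mathrm{tail}(B)\le2d\delta$, and the objective of Step 2 is at most $C\sigma\epsilon$ at $W=B$. Consequently
\[
\max_i\cC(\tilde b_i-b_i)\le C\sigma\epsilon,\qquad\mathrm{tail}(\tilde B)\le C\epsilon .
\]
Applying Assumption~\ref{a:2}(c) link by link shows that $\|r\|_1\le\sqrt{D/\nu}\,\cC(r)/\sigma$. Thus the absolute row sums of $\tilde B-B$ are at most $C\epsilon$. Its absolute column sums are at most $dC\epsilon+\mathrm{tail}(\tilde B)+\mathrm{tail}(B)$. By the Schur test, $\tilde B-B$ and its transpose have norm at most $C\epsilon$ for $p=1,2$.

\emph{Step 3.} The matrix $\tilde Q$ formed from $\tilde B$ satisfies $\|\tilde Q-Q\|_p\le C\epsilon$. The condition on $T$ makes $C\epsilon\Gamma_p\le1/2$. So $\tilde Q$ is invertible, $\|\tilde Q^{-1}\|_p\le2\Gamma_p$, and $\|\tilde Q^{-1}-Q^{-1}\|_p\le C\epsilon\Gamma_p^2$. On $\mathbb R^k$ we have $\|\cdot\|_1\le k^{1-1/p}\|\cdot\|_p$. Hence $\|\tilde g\|_1\le C\kappa$ and $\|\tilde g-g\|_1\le C\kappa\epsilon$. Finally,
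\[
\tilde h-h_0=\sum_i(\tilde g_i-g_i)r_i-\sum_i\tilde g_i(\tilde b_i-b_i),
\]
and $\cC(r_i)\le\sigma$. Thus $\cC(\tilde h-h_0)\le C\sigma\kappa\epsilon$. The bound of Theorem~\ref{t:oracle} holds on the present event with $h=h_0$. Since $\mu^2\le C\log N/T$, the result follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:growth}]
We use the polynomial approximation argument of Demko et al.\ (1984). With $\bar\lambda=2(d+1)$, we have $Q^{-1}=\bar\lambda^{-1}\sum_{m\ge0}(I-Q/\bar\lambda)^m$. The entry $Q_{ij}$ vanishes unless $i$ and $j$ are within distance two. So each column of $(I-Q/\bar\lambda)^m$ is supported on a ball of radius $2m$, and it has Euclidean length at most $(1-\lambda/\bar\lambda)^m$. By Cauchy--Schwarz,
\[
\Gamma\le\bar\lambda^{-1}\sum_{m\ge0}\{c_1(1+2m)^q\}^{1/2}(1-\lambda/\bar\lambda)^m.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:family}]
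The model is Gaussian with $\Sigma\succeq I$, which gives Assumptions~\ref{a:1} and~\ref{a:2}(c). The matrix $I-B$ annihilates the signals, so $\sd(r_i)^2=1+\|b_i\|_2^2\le2$. Rows of $B$ have at most ten nonzero entries and columns at most three. This gives part (a).

\emph{Part (b).} Let $\psi=(\zeta,z)$ collect the distinct pure-donor signals. Its covariance $\Psi$ is free of the parameters, and $\Psi\succeq I$. The vector $\psi$ is an invertible linear image of the factor vector. The matrix of this map is nonnegative, with row sums one and column sums at most two, so its squared norm is at most two. Hence the factors have covariance at least $I/2$.

Let $\ell_i$ be the loading vector of unit $i$ and $\mathcal J$ its support, so that $|\mathcal J|\le5$. For $b\in\mathcal W^{(i)}$ put $e=\ell_i-\sum_jb(j)\ell_j$, where $b(j)$ is the weight on unit $j$. Then
\[
\sd(e_i-b)^2\ge\tfrac12s^2\|e\|_2^2+1+\|b\|_2^2 .
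\]
The mixture at $v$ has loading at least $1/4$ on each of $f_v$ and $z_{v0}$. Therefore every unit other than $i$ and the copies of the factors in $\mathcal J$ has total loading at least $1/4$ outside $\mathcal J$. Let $q$ be the total weight that $b$ gives to such units. Then $q/4\le\sum_{m\in\mathcal J}e(m)\le\sqrt5\|e\|_2$, so $q\le9\|e\|_2$.

It follows that the total weight $p_m$ on the copies of a factor $m\in\mathcal J$ is at least $\ell_i(m)-10\|e\|_2$. Thus $p_m^2\ge\ell_i(m)^2-20\,\ell_i(m)\|e\|_2$. The vector $b_i$ splits each loading equally among the available copies, and an equal split minimizes the sum of squares. Hence $\|b\|_2^2\ge\|b_i\|_2^2-20\|e\|_2$, and
\[
\sd(e_i-b)^2\ge\sd(r_i)^2+\tfrac12s^2\|e\|_2^2-20\|e\|_2\ge\sd(r_i)^2-200/s^2\ge\sd(r_i)^2-2/T .
\]

\emph{Part (d).} Let $x\in\mathbb R^{\mathcal E}$ take values $x_{v1},x_{v2}$ on the copies of $f_v$, with average $\bar x_v$. Let $S$ be the matrix that sums over the children of each node. Then $SS'=\operatorname{diag}(n_v)$, so $\|\rho S\|_2\le1-\beta$. Using $\|x\|_2^2=2\|\bar x\|_2^2+\frac12\sum_v(x_{v1}-x_{v2})^2$, we get
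\[
\|(I-B)Ax\|_2^2=2\sum_v(x_{v1}-x_{v2})^2+\tfrac1{16}\|(I+\rho S)\bar x\|_2^2\ge\frac{\beta^2}{32}\|x\|_2^2 .
\]

\emph{The variance $V$.} Solving \eqref{e:tree} gives
\begin{equation}\label{e:root}
f_{\rm root}=\sum_v\gamma_v\{\zeta_v-\pi_vz_{v0}-\xi_v(z_{v,j(v)}-z_{v0})\}=:w'\psi,\qquad\gamma_v=4(-\rho)^{\operatorname{depth}(v)} .
\end{equation}
The contrast $h_0\in\cH$ annihilates the signals. So its total weight on the units with signal $\psi_m$ is $-w_m$. The vector $g$ vanishes on the copies of the $z_{vj}$, because those rows of $(I-B)A$ are zero. The remaining rows treat the two copies of each $z_{vj}$ equally, and hence so does $h_0$. Let $\Pi$ be the diagonal matrix that counts the units with each signal $\psi_m$. Then
\begin{equation}\label{e:V}
V=1+w'\Pi^{-1}w\le1+\tfrac32\sum_v\gamma_v^2\le1+24\sum_{m\ge0}(1-\beta)^{2m}\le1+24/\beta .
\end{equation}
\end{proof}

\begin{lemma}\label{l:risk}
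In the model of Lemma~\ref{l:family}, let $\theta$ be the vector of coefficients of $sf_{\rm root}$ on the independent variables $\zeta_v$, $G_{vj}$ and $H_j$. For every estimator there is a function $\widehat\theta$ of the pre-treatment data it uses such that, for all parameter values,
\[
\cR\ge V-V/s^2+\tfrac12\|\widehat\theta-\theta\|_2^2 .
\]
\end{lemma}

\begin{proof}
Consider period $T+1$. The joint law of $(\psi,Y_{\mathcal P})$ is free of the parameters. Put $\widehat\psi=E[\psi\mid Y_{\mathcal P}]$ and $\Omega=\Var(\psi\mid Y_{\mathcal P})=(\Psi^{-1}+s^2\Pi)^{-1}$. Since $\Psi^{-1}\preceq I\preceq\Pi$,
\[
\Pi^{-1}/(s^2+1)\preceq\Omega\preceq\Psi/2,\qquad\text{and so}\qquad\Var(\widehat\psi)\succeq\Psi/2 .
\]
Fix the pre-treatment data, and let $s\widehat w'\widehat\psi$ be the $L^2$ projection of $\varphi$ on the coordinates of $\widehat\psi$. If $\varphi$ is not square integrable, then $\cR=\infty$ and we set $\widehat w=0$. The vector $\widehat w$ does not depend on the parameters. Orthogonal decomposition gives
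\[
\cR\ge1+s^2w'\Omega w+\tfrac12s^2(\widehat w-w)'\Psi(\widehat w-w).
\]
By \eqref{e:V}, the first two terms sum to at least $V-V/s^2$. Take $\widehat\theta$ to be the coefficient vector of $s\widehat w'\psi$.
\end{proof}

The next two proofs use Assouad's method in the following form. Suppose some bits are independent and uniform, and flipping any one of them changes the law of the data by Kullback--Leibler divergence at most $1/4$. By Pinsker's inequality, any guess of a given bit is wrong with probability at least $(1-8^{-1/2})/2>0.32$. Also, if each of several events has probability at least $0.3$, then at least a tenth of them occur with probability at least $0.2/0.9>1/5$.

\begin{proof}[\bf Proof of Theorem \ref{t:all}]
Take the complete binary tree with $n$ leaves, where $n$ is the power of two in $(k/8,k/4]$. Put $\beta=6\sqrt{\lambda_0}$ and $J=\lceil\sqrt n\rceil$. There are $4n-2\le k$ exposed units and $N=(2n-1)(2J+5)\le k^2$ units. Lemma~\ref{l:family} gives the bounds on $\lambda$ and $V$. Set $\xi_v=0$ at internal nodes and $\xi_v=\xi$ at leaves, where $(s^2+1)\xi^2=1/(12T)$. The family is indexed by the labels of the leaves.

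All leaves have the same coefficient $\gamma$ in \eqref{e:root}. Since $1-\beta\ge4^{-\beta}$ on $[0,1/2]$,
\begin{equation}\label{e:gam}
n\gamma^2=16(1-\beta)^{2\log_2n}\ge16\,n^{-4\beta}.
\end{equation}
The coefficient of $sf_{\rm root}$ on $H_j$ is $-s\gamma\xi\,m_j$, where $m_j$ is the number of leaves with label $j$.

\emph{The prior.} Draw uniform bits $\omega_1,\dots,\omega_J$. Given these, label the leaves independently. Label $j\ge1$ has probability $\omega_j/(2J)$, and label 0 has the remaining probability, which is at least $1/2$.

\emph{The information in the data.} Reveal all pre-treatment values of $f$, $G$ and $H$. The outcomes of the copies then add no information. For each node and period define
\[
P_v=\tfrac14f_v+\tfrac\rho4\sum_cf_c+\pi_vz_{v0}.
\]
Given $z$, the map from $f$ to $P$ is a known bijection. With $x_v$ the outcome of the mixture, we have
\[
P_v=\zeta_v-\xi_v(z_{v,j(v)}-z_{v0}),\qquad x_v-sP_v=s\xi_v(z_{v,j(v)}-z_{v0})+\text{noise}.
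\]
Given $H$, the $T$-period records of $(G_{v\cdot},P_v,x_v-sP_v)$ are independent across nodes. Those of internal nodes are free of the parameters. Let $p_j$ be the conditional density of a leaf's record when its label is $j$. The formula for the chi-square divergence between Gaussian shifts gives
\[
1+\chi^2(p_j\|p_0)=E\Big[\exp\Big\{(s^2+1)\xi^2\sum_{t\le T}(z_{vj,t}-z_{v0,t})^2\Big\}\,\Big|\,H\Big].
\]
For $j\ge1$, the difference $z_{vj}-z_{v0}$ has variance 3. Averaging over $H$ therefore gives $(1-1/(2T))^{-T/2}\le\sqrt2$.

Given $\omega$ and $H$, a leaf's record has a mixture density that is at least $p_0/2$. Flipping $\omega_j$ changes this density by $\pm(p_j-p_0)/(2J)$. The chi-square divergence for one leaf is thus at most $\chi^2(p_j\|p_0)/(2J^2)$. Summing over leaves and averaging over $H$, the Kullback--Leibler divergence for all the data is at most $n(\sqrt2-1)/(2J^2)\le1/4$.

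\emph{The loss.} Let $\widehat m_j$ be the $H_j$ coordinate of $\widehat\theta$ divided by $-s\gamma\xi$, and put $\bar m=n/(2J)$. Guess $\omega_j=1$ when $\widehat m_j\ge\bar m/4$. If $\omega_j=0$, then $m_j=0$. If $\omega_j=1$, then $m_j$ is binomial with mean $\bar m$. By Chebyshev's inequality it is below $\bar m/2$ with probability at most $4/\bar m$, which is at most $0.02$ for $k\ge k_0$. Hence $\Pr(|\widehat m_j-m_j|\ge\bar m/4)\ge0.3$ for each $j$. With probability above $1/5$ under the prior, therefore,
\[
\|\widehat\theta-\theta\|_2^2\ge s^2\gamma^2\xi^2\,\frac J{10}\,\frac{\bar m^2}{16}\ge c\,\frac{n\gamma^2\sqrt n}{T}\ge c\,\frac{k^{1/2-24\sqrt{\lambda_0}}}{T},
\]
where the last step uses \eqref{e:gam}. The same probability bound holds for some fixed labelling. The right side does not involve $s$. Choose $s$ in advance so large that $V/s^2$ is at most a quarter of it, and apply Lemma~\ref{l:risk}.
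\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:pure}]
Take a path with $n=\lfloor k/2\rfloor$ nodes, $\beta=1/2$, $J=1$ and all labels equal to 1. The family is indexed by the $\xi_v$ and by $s\ge10\sqrt T$. There are seven units per node, and a ball of radius $m$ contains at most $7(2m+1)$ units. Lemma~\ref{l:family} and Proposition~\ref{p:growth} give the stated bounds.

Reveal $s$ and $\psi$. The pure-donor outcomes then add no information. By \eqref{e:root}, the untreated outcome of unit 1 is
\begin{equation}\label{e:reg}
y_{1,t}(0)=\text{(known term)}-\vartheta'Z_t+\text{noise},\qquad\vartheta_v=s\gamma_v\xi_v,\quad Z_{v,t}=z_{v1,t}-z_{v0,t}.
\end{equation}
Here $-\vartheta_v$ is the $G_{v1}$ coordinate of $\theta$. The vector $\vartheta$ ranges over a box with a vertex at zero, whose sides grow without bound with $s$.

(a) Let the $|\vartheta_v|$ be independent and uniform on $\{0,(6T)^{-1/2}\}$. Since $\Var(Z_{v,t})=3$, flipping one of them gives divergence $1/4$. So with probability above $1/5$, at least $n/10$ coordinates of $\widehat\theta$ are in error by at least $(24T)^{-1/2}$. Then $\|\widehat\theta-\theta\|_2^2\ge n/(240T)$. Lemma~\ref{l:risk} with $s$ large proves the claim.

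(b) Let $\vartheta$ be uniform on a Euclidean ball of radius $\varrho$ inside the box, with $s$ large enough to allow this. The vector $Z_t$ is nondegenerate Gaussian in $\mathbb R^n$, and $T<n$. So the residual of $Z_{T+1}$ after projection on the span of $Z_1,\dots,Z_T$ is almost surely nonzero. Let $e$ be its direction.

Condition on $\psi$ and the noises in all $T+1$ periods, and on the projection of $\vartheta$ orthogonal to $e$. By \eqref{e:reg}, this fixes every argument of $\varphi$. The remaining coordinate $e'\vartheta$ is uniform on an interval of length $\varrho U$, where $U>0$ almost surely. The law of $U|e'Z_{T+1}|$ depends on neither $\varrho$ nor $s$. Under the prior, therefore,
\[
\Pr(|\widehat\alpha_1-\alpha_1|\le L)\le E\min\Big\{1,\frac{2L}{\varrho\,U|e'Z_{T+1}|}\Big\}.
\]
The right side tends to zero as $\varrho\to\infty$, by dominated convergence.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:main}]
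For large $k$, Theorem~\ref{t:rate}(a) applies with $\kappa\log N\le2\sqrt k(\log k)^5$. Expanding the square and using $\sqrt k/T\le1$ gives the upper bound. Theorem~\ref{t:all} with $\lambda_0=(\log k)^{-2}$ gives the lower bound, because then $k^{-24\sqrt{\lambda_0}}=e^{-24}$.

The family of Theorem~\ref{t:pure} lies in the class for large $k$, so part (a) of that theorem gives $ck/T$. Finally, $\Pr(\cR\le49+e)\ge0.9$ would imply $\Pr\{(\widehat\alpha_1-\alpha_1)^2\le2(49+e)\}\ge0.45$ by Markov's inequality. Part (b) excludes this when $T<\lfloor k/2\rfloor$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:ci}]
Given $Y_1,\dots,Y_T$, the $m$ withheld residuals and $\widehat\alpha_1-\alpha_1$ are i.i.d.\ with second moment $\cR$. Coverage follows from exchangeability. At least $\lfloor\tau(m+1)\rfloor\ge\tau m/2$ of the withheld residuals are at least $\widehat q$ in absolute value. So $\widehat q^{\,2}$ is at most $2/\tau$ times their mean square.

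For the second claim, note that a covering interval of length at most $L$ has its midpoint within $L/2$ of $\alpha_1$. Apply Theorem~\ref{t:pure}(b) to the midpoint.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:few}]
Every vector in a linear subspace is a sum of support-minimal vectors of that subspace whose nonzero entries agree in sign with its own (Rockafellar, 1969). Apply this to $h$ in $\{r:\iota'r=0,\ \Lambda'r=0\}$. Each summand $l_j$ has at most $F+2$ nonzero entries, all within the support of $h$. Agreement of signs gives $\sum_j\|l_j\|_1=\|h\|_1$. Since $\sd(l_j)\le\sigma\|l_j\|_2\le\sigma\|l_j\|_1$, the result follows.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. \emph{Journal of the American Statistical Association}, 105, 493--505.

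Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict. \emph{American Economic Review}, 93, 113--132.

Andrews, D. W. K. (2003). End-of-sample instability tests. \emph{Econometrica}, 71, 1661--1694.

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. \emph{Management Science}, 67, 2964--2984.

Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso. \emph{Biometrika}, 98, 791--806.

Ben-Michael, E., Feller, A., and Rothstein, J. (2021). The augmented synthetic control method. \emph{Journal of the American Statistical Association}, 116, 1789--1803.

Cao, J. and Dowd, C. (2019). Estimation and inference for synthetic control methods with spillover effects. arXiv:1902.07343, revised version.

Collier, O. and Dalalyan, A. S. (2019). Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. \emph{Electronic Journal of Statistics}, 13, 2830--2864.

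Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation}, 43, 491--499.

Di Stefano, R. and Mellace, G. (2024). The inclusive synthetic control method. Working paper.

He, P., Li, Y., Shi, X., and Miao, W. (2024). A robust regression approach to synthetic control with interference. arXiv:2411.01249, revised 2026.

Jacob, L., Obozinski, G., and Vert, J.-P. (2009). Group lasso with overlap and graph lasso. \emph{ICML}.

Karlsson, R., Willbo, M., Hussain, Z., Krishnan, R., Sontag, D., and Johansson, F. (2022). Using time-series privileged information for provably efficient learning of prediction models. \emph{AISTATS}.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. \emph{NeurIPS}.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}, 113, 1094--1111.

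Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression. \emph{Journal of the Royal Statistical Society, Series B}, 84, 149--173.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, 277--299. Springer.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, 104--127. University of North Carolina Press.

Shi, X., Li, K., Miao, W., Hu, M., and Tchetgen Tchetgen, E. (2021). Theory for identification and inference with synthetic controls: A proximal causal inference framework. arXiv:2108.13935.

Vapnik, V. and Vashist, A. (2009). A new learning paradigm: Learning using privileged information. \emph{Neural Networks}, 22, 544--557.
\endgroup

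\end{document}
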